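# Policy Optimization in Contextual MDPs with Drifting Contexts: Tight Regret from the Latest Offline Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We present `PIPO-CMDP`, a policy optimization algorithm for Contextual Markov Decision Processes (CMDPs) with offline function approximation that does not need i.i.d. contexts. Its policy depends only on the most recent fitted model, evaluated at the current context. Suppose an adaptive adversary draws each context from a mixture of $K$ unknown populations, and may change the mixture in every episode. With high probability, the regret is
$$\widetilde O\Big(H^{3/2}\sqrt{KT|S||A|\log(|\mathcal F||\mathcal P|)}\Big).$$
Here $T$ is the number of episodes, $H$ the horizon, $S$ and $A$ the states and actions, and $\mathcal F,\mathcal P$ the loss and dynamics classes. For smoothed contexts with an unknown base measure, the same algorithm has regret of order $T^{2/3}$. To our knowledge, earlier efficient reductions give at best $T^{3/4}$ in both settings. Up to logarithms, both bounds are optimal in every parameter among reductions that use only the latest output of a black-box oracle. Storing earlier outputs can save at most a factor $\sqrt H$. The algorithm also removes the counterfactual occupancy computation, answering a question of Levy et al. (2026a).

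## 1 Introduction

In a *Contextual Markov Decision Process* (Hallak et al., 2015), each episode starts with a context, such as a user or a patient, which determines the losses and dynamics of that episode. Contexts rarely repeat, so the learner must generalize between them. A successful approach is *offline function approximation*: fit a model to past trajectories by ordinary regression, then turn the fit into a policy that explores.

The sharpest guarantees of this kind come from `OPO-CMDP` and its successor `OVI-CMDP` (Levy et al., 2026a,b). Both rest on *counterfactual counts*. When a context arrives, they reconstruct what every earlier policy would have done on it, and explore the state-action pairs that those policies would have missed.

This mechanism has two costs. The first is computational: all past models are stored, and the total running time is cubic in $T$. Levy et al. (2026a) ask whether this computation can be eliminated. The second is statistical. Counterfactual counts describe the training data only if the present context was equally likely in earlier episodes. If a new population of users appears halfway through, the counts report it as well explored although it has never been sampled. In applications, populations come and go, often in response to the learner's own decisions.

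Online regression oracles handle arbitrary contexts, but online learning cannot in general be reduced efficiently to offline optimization (Hazan & Koren, 2016). We therefore ask whether ordinary offline regression still gives $\sqrt T$ regret when the context distribution keeps moving.

| Algorithm | Contexts | Oracle | Models used | Regret, up to logarithms |
|---|---|---|---|---|
| `OPO-CMDP` (Levy et al., 2026a) | i.i.d. | offline | all | $H^4\sqrt{TSAL}$ |
| `OVI-CMDP` (Levy et al., 2026b) | i.i.d. | offline | all | $H\sqrt{TSAL}$ |
| `OMG-CMDP!` (Levy et al., 2023) | arbitrary | online | latest | $H^{5/2}\sqrt{TSA(L+H)}$ |
| Foster et al. (2024) | under coverability | offline | latest | order $T^{3/4}$ |
| **This work** | $K$ populations | offline | latest | $H^{3/2}\sqrt{KTSAL}$ |
| **This work** | $\sigma$-smooth | offline | latest | $H^{4/3}(SAL/\sigma)^{1/3}T^{2/3}$ |

*Table 1. Here $S,A$ stand for cardinalities and $L$ for the logarithm of the class sizes.*

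**Main contributions.** We propose `PIPO-CMDP` (plug-in policy optimization). For each context, it runs a few iterations of policy optimization on rollouts simulated in the current model, and plays a random iterate. It uses no past model or policy and computes no occupancy measure. We prove the last two rows of Table 1 (Theorem 3.1), and matching lower bounds for black-box reductions of this plug-in form (Theorem 3.3).

The learner never sees which population a context came from, and the bounds do not depend on how often the distribution changes. The main new tool is a counting argument on the transcripts of the simulated run (Lemma 4.3). It bounds how often an offline fit can misjudge the optimal value, for any pattern of arrivals.

### 1.1 Related Literature

**Contextual RL.** Counterfactual bonuses originate with Xu & Zeevi (2020), and were brought to CMDPs by Levy & Mansour (2023) and Levy et al. (2024). Qian et al. (2024) instead explore layer by layer on a fixed schedule. These works assume i.i.d. contexts. From Levy et al. (2026a) we take the strategy of proving an inequality for each context and averaging last.

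**Comparison with current state-of-the-art.** For i.i.d. contexts, `OVI-CMDP` has regret $\widetilde O(H\sqrt{T|S||A|\log|\mathcal P|}+\sqrt{TH|S||A|\log|\mathcal F|})$. The same paper improves the leading term of `OPO-CMDP` to $H^{3/2}$. We do not improve these i.i.d. rates. We remove the i.i.d. assumption, and reduce the computation outside the oracles from cubic to nearly linear in $T$.

Foster et al. (2024) convert offline estimators into online ones. Their general conversion maintains a version space and is not efficient. Their efficient route, under coverability, gives regret of order $T^{3/4}$. They also show that memoryless conversions cannot in general achieve low online estimation error. Our analysis does not pass through the online squared error.

**Contextual bandits.** Inverse gap weighting turns online or offline regression into optimal regret (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022). Qin & Zhang (2026) treat a form of context shift with offline oracles. For smoothed contexts with an unknown base measure, Block et al. (2024) obtain $T^{3/4}$ from least squares. For finite classes, our bound with $H=1$ improves this to $T^{2/3}$. Methods for non-stationary environments (Wei & Luo, 2021) pay for the number or total size of changes, and both may be linear in $T$ here.

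**Policy optimization in RL.** Our planner combines known ingredients:

- learning from simulated experience (Sutton, 1990);
- the reward-weighted update $\pi\propto\pi Q$ (Dayan & Hinton, 1997), which telescopes like a Bayesian mixture;
- bonuses of order $1/N$ (Ménard et al., 2021);
- variance-aware optimism (Azar et al., 2017).

Like multi-batch algorithms (Zhang et al., 2022), it makes few policy updates. Here the purpose is different: the number of updates controls the cost of drift.

## 2 Preliminaries

### 2.1 Episodic Loop-Free MDP

The finite state space is divided into layers $S_1=\{s_1\},S_2,\dots,S_{H+1}$, and the action set $A$ is finite. Let $Z$ be the set of pairs $z=(s,a)$ with $s\notin S_{H+1}$. Playing $z$ gives a loss in $[0,1]$ with mean $f(z)$, and a state in the next layer drawn from $P(\cdot\mid z)$.

We write $z_h$ for the pair played at step $h$, and $Pv(z)=\sum_{s'}P(s'\mid z)v(s')$. All functions of states vanish on $S_{H+1}$. A policy may randomize, and may depend on earlier states, actions and coin flips of the episode.

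It is convenient to rescale. The *model* $M$ associated with $(f,P)$ has losses $\ell=(1+f)/(4H)$. A *query* to $M$ at $z$ returns
$$(y,s')\sim M(z):=\mathrm{Ber}(\ell(z))\otimes P(\cdot\mid z).$$
Let $V^\pi_M=\mathbb E_{\pi,M}\sum_h\ell(z_h)$, $V^\star_M=\min_\pi V^\pi_M$ and $\mathrm{reg}_M(\pi)=V^\pi_M-V^\star_M$. All values lie in $[0,1/2]$. In the original units, the suboptimality of $\pi$ is $4H\,\mathrm{reg}_M(\pi)$.

### 2.2 CMDP with Drifting Contexts

Each context $c$ in a finite but arbitrarily large set has an MDP $(f^\star_c,P^\star_c)$, with model $M^\star_c$. Before episode $t$, an adversary who sees the history chooses a distribution $\mathcal D_t$. The learner observes $c_t\sim\mathcal D_t$, draws a policy $\pi^t$ from a distribution $p^t_{c_t}$, and observes its trajectory and losses. The regret and its conditionally averaged version are
$$\mathcal R_T=4H\sum_{t=1}^T\mathrm{reg}_{M^\star_{c_t}}(\pi^t),\qquad \overline{\mathcal R}_T=4H\sum_{t=1}^T\mathbb E_{c\sim\mathcal D_t}\mathbb E_{\pi\sim p^t_c}\,\mathrm{reg}_{M^\star_c}(\pi).$$

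**Definition 2.1.** The contexts come from *$K$ populations* if there are fixed distributions $\mu_1,\dots,\mu_K$ such that every $\mathcal D_t$ is a convex combination $\sum_k w_{t,k}\mu_k$. They are *$\sigma$-smooth* if there is a fixed distribution $\mu$ such that $\mathcal D_t\le\mu/\sigma$ for every $t$.

The learner knows none of these distributions or weights. The case $K=1$ is the i.i.d. setting. General $K$ includes contexts emitted by any hidden process with $K$ states, even one that reacts to the learner.

### 2.3 Offline Function Approximation

We are given finite classes with $f^\star\in\mathcal F$ and $P^\star\in\mathcal P$. Members of $\mathcal F$ take values in $[0,1]$, and members of $\mathcal P$ respect the layers. Before episode $t$, the oracles return a least squares fit $\hat f^t\in\mathcal F$ and a maximum likelihood fit $\hat P^t\in\mathcal P$ to all earlier steps. Let $\hat M^t_c$ be the resulting model at $c$.

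Write $D_H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. As in Foster et al. (2021) and Levy et al. (2026b), we charge errors per trajectory. Define
$$e(\pi,M,M^\star)=\mathbb E_{\pi,M^\star}\min\Big\{1,\sum_{h=1}^H D_H^2\big(M(z_h),M^\star(z_h)\big)\Big\}.$$
The only property of the oracles that we use is that, for some $L\ge1$,
$$\sum_{t'<t}\mathbb E_{c\sim\mathcal D_{t'}}\mathbb E_{\pi\sim p^{t'}_c}\,e(\pi,\hat M^t_c,M^\star_c)\le L\qquad\text{for all }t\le T.\tag{1}$$
This constrains $\hat M^t$ only on past contexts and past policies.

**Lemma 2.2.** For any learner and adversary, (1) holds with $L=10\ln(4|\mathcal F||\mathcal P|/\delta)$, with probability at least $1-3\delta/4$.

The standard proof is in Appendix B.2.

## 3 Main Result: Plug-In Policy Optimization for CMDPs

The learner cannot know how much data it has on contexts like the present one. We therefore let it simulate a tabular learner from scratch inside the fitted model, and stop that learner at a random stage. Early stages explore broadly and are selected rarely. Later stages are nearly optimal and are selected more often.

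Fix an integer $J\ge1$, and set $\varepsilon=2^{-J}$ and
$$\iota=\lceil\ln|Z|\rceil+2J+5,\qquad B=2H\iota,\qquad\kappa=\frac1{32J},$$
$$\eta_j=2^{-j-2},\qquad\lambda_j=\frac{\iota}{\eta_j},\qquad n_{j,i}=\Big\lceil\frac{2^{i+5}\lambda_j|Z|}{H}\Big\rceil.$$

The simulated learner maintains estimated gaps $g\ge0$. Each state has a *greedy* action, whose gap is zero. Exploration is limited by acceptance probabilities $\alpha:Z\to(0,1]$. The *guarded* version of a Markov policy $\pi$ proposes $a\sim\pi(\cdot\mid s)$ and plays it with probability $\alpha(s,a)$. At the first rejection, it switches to greedy actions for the current and all remaining steps.

> **Algorithm 1: `PIPO-CMDP`**
>
> For $t=1,\dots,T$: call the oracles, observe $c_t$, and play the policy returned by $\mathrm{PLAN}(\hat M^t_{c_t})$.

> **Algorithm 2: $\mathrm{PLAN}(M)$**
>
> **Initialization:** $N\equiv0$ and $g\equiv0$.
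>
> For level $j=1,\dots,J$:
>
> 1. Set $\omega(s)=1$ for all $s\notin S_{H+1}$.
> 2. For epoch $i=1,\dots,j$:
>    - Set $\alpha(s,a)=\omega(s)/\big(\omega(s)+i\kappa g(s,a)\big)$, and let $\pi_1$ be uniform.
>    - For iteration $l=1,\dots,B$:
>      - **Rollouts.** Simulate $n_{j,i}$ episodes of guarded $\pi_l$ in $M$, and add their visits to $N$.
>      - **Policy evaluation.** For $h=H,\dots,1$, draw $N(z)$ fresh next states $s'_m$ at each pair $z$ of layer $h$, and set
>      $$Q_l(z)=\alpha(z)\,\frac{\lambda_j+1+\sum_{m\le N(z)}V_l(s'_m)}{\lambda_j+1+N(z)},\qquad V_l(s)=\sum_a\pi_l(a\mid s)Q_l(s,a).$$
>      - **Policy improvement.** Set $\pi_{l+1}(a\mid s)=\pi_l(a\mid s)Q_l(s,a)/V_l(s)$.
>    - For $s\in S_h$, set $\omega(s)\leftarrow\min\big\{\omega(s),\,e^{(H-h+1)/H}\big(\prod_{l\le B}V_l(s)\big)^{1/B}\big\}$.
> 3. **Gap estimation.** For $h=H,\dots,1$, make $2N(z)$ fresh queries at each pair $z$ of layer $h$. Let $\bar X$ and $\hat v$ be the mean and unbiased sample variance of the values $y+\underline V_j(s')$. Set
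> $$\underline Q_j(z)=\max\{0,\ \bar X-2\eta_j\hat v-\lambda_j/N(z)\},\qquad\underline V_j(s)=\min_a\underline Q_j(s,a),$$
> with $\underline Q_j(z)=0$ if $N(z)=0$. Then set $g(s,a)=\underline Q_j(s,a)-\underline V_j(s)$.
>
> **Output:** for each $(j,i,l)$, with probability $2^{i-J-2}/B$ return the guarded policy simulated in that iteration. With the remaining probability, return the final greedy policy.

The output probabilities $2^{i-J-2}/B$ sum to less than one. The function $Q_l$ estimates the chance of reaching a poorly sampled pair before a rejection, so the update moves toward such pairs.

Every step of PLAN depends on its samples only through multinomial counts. One episode therefore costs $\widetilde O(H|S|^2|A|)$ arithmetic operations and binomial draws, besides the two oracle calls. Throughout, $\widetilde O$ hides factors polylogarithmic in $T$, $|S|$, $|A|$ and $1/\varepsilon$.

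**Theorem 3.1.** Whenever (1) holds, `PIPO-CMDP` satisfies
$$\overline{\mathcal R}_T\le\widetilde O\Big(H\Big[\varepsilon T+\frac{KH|S||A|L}{\varepsilon}\Big]\Big)\quad\text{for $K$ populations},$$
$$\overline{\mathcal R}_T\le\widetilde O\Big(H\Big[\varepsilon T+\sqrt{\frac{H|S||A|TL}{\sigma\varepsilon}}\Big]\Big)\quad\text{for $\sigma$-smooth contexts}.$$
In particular, take $L$ as in Lemma 2.2 and tune $J$. With probability at least $1-\delta$, we have respectively
$$\mathcal R_T\le\widetilde O\big(H^{3/2}\sqrt{KT|S||A|L}\big),\qquad\mathcal R_T\le\widetilde O\big(H^{4/3}(|S||A|L/\sigma)^{1/3}T^{2/3}\big).$$

The value of $K$ is used only to choose $J$. Tuning for $K=1$ still gives $\sqrt T$ regret for every $K$, with $K$ in place of $\sqrt K$.

We next state in what sense these rates are optimal.

**Definition 3.2.** A reduction is *black-box* if it has no access to the function classes and sees $c_t$ only through $\hat M^1_{c_t},\dots,\hat M^t_{c_t}$. It may use past trajectories freely. The models come from an oracle that is only required to satisfy (1). A black-box reduction is *plug-in* if $p^t_c$ is a function of $t$ and $\hat M^t_c$ alone.

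`OPO-CMDP` and `OVI-CMDP` are black-box, and Algorithm 1 is plug-in.

**Theorem 3.3.** Let $10H^2\le|S|\le2^{H/4}$, $|A|\ge2$ and $L\ge1$. Fix a black-box reduction. Set $\chi=H$ if it is plug-in, and $\chi=1$ otherwise. In each case below, there are a CMDP, an adversary and an oracle satisfying (1) that force the stated regret.

1. For $K\ge2$ populations and $T\ge K\chi|S||A|L$,
$$\overline{\mathcal R}_T=\Omega\big(H\sqrt{\chi KT|S||A|L}\big).$$
2. For $\sigma$-smooth contexts with $\sigma\le1/2$ and $T\ge\chi|S||A|L/\sigma$,
$$\overline{\mathcal R}_T=\Omega\big(H(\chi|S||A|L/\sigma)^{1/3}T^{2/3}\big).$$

The proof is in Appendix A.4. The theorem concerns reductions. It does not apply to methods that enumerate the class or give the oracle modified data.

## 4 Regret Analysis

### 4.1 Proof Outline

Fix the realized models and context distributions, and assume (1). Both (1) and $\overline{\mathcal R}_T$ are functions of these sequences, so we may treat them as deterministic. Let $\Phi(M)$ be the law of the output of $\mathrm{PLAN}(M)$.

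We analyze one context at a time. A *weighted run* consists of models $M^\star,M_1,\dots,M_T$ and weights $w_t\in[0,1]$. Its cumulative weights and errors are
$$W_t=\sum_{t'\le t}w_{t'},\qquad\mathcal E_t=\sum_{t'<t}w_{t'}\,\mathbb E_{\pi\sim\Phi(M_{t'})}e(\pi,M_t,M^\star).$$
We take $M^\star=M^\star_c$ and $M_t=\hat M^t_c$, with weights describing how likely $c$ was in each episode.

- **Populations.** For population $k$, take $w_t=w_{t,k}$. We average over $c\sim\mu_k$ and sum over $k$. By (1), $\mathbb E_{\mu_k}\mathcal E_t\le L$.
- **Smooth contexts.** Take $w_t=\sigma\mathcal D_t(c)/\mu(c)$. We average over $c\sim\mu$ and divide by $\sigma$. Here $\mathbb E_\mu w_t=\sigma$ and $\mathbb E_\mu\mathcal E_t\le\sigma L$.

The weights appear only in the analysis. For $\pi\sim\Phi(M_t)$, decompose
$$\mathrm{reg}_{M^\star}(\pi)=\underbrace{V^\pi_{M^\star}-V^\pi_{M_t}}_{(i)}+\underbrace{\mathrm{reg}_{M_t}(\pi)}_{(ii)}+\underbrace{V^\star_{M_t}-V^\star_{M^\star}}_{(iii)}.$$

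Term $(i)$ is an error on the policy that is played. It is controlled by a standard potential argument (Xie et al., 2023; Levy et al., 2026a), given in Appendix A.1.

**Lemma 4.1.** For every weighted run and every $x>0$,
$$\sum_tw_t\,\mathbb E_{\pi\sim\Phi(M_t)}\big[V^\pi_{M^\star}-V^\pi_{M_t}\big]\le2x|Z|\ln(1+T)+\frac{2H}{x}\sum_tw_t(1+\mathcal E_t).$$

Term $(ii)$ concerns the planner inside a single model. The next lemma, proved in Appendix A.2, also shows that each level estimates the optimal value.

**Lemma 4.2.** For every model $M$:

(a) $\mathbb E_{\pi\sim\Phi(M)}\mathrm{reg}_M(\pi)\le25J^3\varepsilon$.

(b) For each $j$, with probability at least $9/10$, $\ \underline V_j(s_1)\in[V^\star_M-60\cdot2^{-j},\,V^\star_M]$.

Term $(iii)$ is the difficult one, since the model may be wrong about a policy that the learner does not play.

Call each iteration $(j,i,l)$ a *stage*, and include gap estimation in the last stage of its level. Number the stages $b=1,2,\dots$ in order. Let $\pi^{(b)}$, $n_b$ and $\theta_b$ be the guarded policy, number of rollouts and output probability of stage $b$. Let $B_j$ be the number of stages in the first $j$ levels. Since $|Z|\ge H$, we have $n_{j,i}B\le2^{i+j+9}|Z|\iota^2$. Hence
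$$B_j\le2J^2H\iota,\qquad\frac{\theta_b}{n_b}\ge r_j:=\frac{\varepsilon\,2^{-j-11}}{|Z|\iota^2}\quad\text{for all }b\le B_j.\tag{2}$$
Call episode $t$ *$j$-bad* if $|V^\star_{M_t}-V^\star_{M^\star}|>60\cdot2^{-j}$.

**Lemma 4.3.** For every weighted run, level $j$, real $u>0$ and integer $T'\le T$,
$$\sum_{t\le T':\ W_{t-1}\ge B_j(u+1)}w_t\,\mathbb I[t\text{ is $j$-bad}]\le\frac{576}{r_ju}\sum_{t\le T'}w_t\mathcal E_t.$$

For each population, this gives an expected total weight $\widetilde O(B_jL/r_j)$ of $j$-bad episodes. At scale $j$ we charge these episodes $O(2^{-j})$ per unit weight, for a total of $\widetilde O(H|Z|L/\varepsilon)$. Appendix A.3 completes the calculation.

### 4.2 Main Technical Novelty: Bounding the Optimal-Value Error

We compare each simulated run with an *ideal run*, in which PLAN queries $M^\star$. Suppose a fitted model reproduces the ideal run through stage $b-1$. Then the learner sometimes plays the ideal stage-$b$ policy in the real environment. The resulting data force later models to reproduce stage $b$ as well. Agreement therefore advances along the ideal run, and only $B_j$ stages have to be passed.

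A direct induction would lose a constant factor at every stage. We avoid this by tracking the progress separately on each possible transcript.

*Proof of Lemma 4.3.* Let $\mathbb P^\star$ and $\mathbb P_t$ be the laws of the first $B_j$ stages of PLAN under $M^\star$ and $M_t$. All random variables below are functions of one transcript drawn from $\mathbb P^\star$.

Let $\Lambda_{t,b}$ be the likelihood ratio $\mathbb P_t/\mathbb P^\star$ of its first $b$ stages, with $\Lambda_{t,0}=1$. Define
$$\tau_t=\min\{b\le B_j:\Lambda_{t,b}<1/4\},\qquad m_{t,b}=\sum_{t'<t}w_{t'}\mathbb I[\tau_{t'}\ge b],\qquad\phi_t=\min_{b\le B_j}\Big(b-1+\frac{m_{t,b}}u\Big),$$
where $\min\emptyset=\infty$. Thus $\tau_t$ is the stage at which $M_t$ departs from the transcript, and $\phi_t$ measures how far the data have advanced. For $b\le B_j$,
$$b\le\phi_t\iff m_{t,b'}\ge u(b-b'+1)\ \text{ for all }b'\le b.\tag{3}$$
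The first $b-1$ stages determine $\pi^{(b)}$, $m_{t,b}$, and the events $\{\tau_t\ge b\}$ and $\{\phi_t\ge b\}$.

**Step 1: a bad model often departs.** Let $t$ be $j$-bad. Let $E$ be the event in Lemma 4.2(b) for $M^\star$. The intervals for $M^\star$ and $M_t$ are disjoint, so $\mathbb P^\star(E)\ge0.9$ and $\mathbb P_t(E)\le0.1$. Also $\mathbb P^\star(E,\tau_t=\infty)\le4\mathbb P_t(E)\le0.4$. Therefore
$$\mathbb P^\star(\tau_t<\infty)\ge1/2.\tag{4}$$

**Step 2: early departures are charged to the offline error.** Write $e_t(\pi)=e(\pi,M_t,M^\star)$. On $\{\tau_{t'}\ge b\}$ we have $\Lambda_{t',b-1}\ge1/4$. Changing measure and using (2),
$$\mathcal E_t\ge\sum_{t'<t}w_{t'}\sum_{b\le B_j}\theta_b\,\mathbb E^\star\big[\Lambda_{t',b-1}e_t(\pi^{(b)})\big]\ge\frac{r_j}4\,\mathbb E^\star\sum_{b\le B_j}m_{t,b}\,n_b\,e_t(\pi^{(b)}).\tag{5}$$

Stop the transcript at the end of stage $\nu=\min\{\tau_t,\lfloor\phi_t\rfloor,B_j\}$, which is a stopping time. Let $\Sigma$ be the sum of $D_H^2(M_t(z),M^\star(z))$ over all queries made by then. The planner's own coins have the same conditional law under both models. On $\{\tau_t\le\phi_t\}$ we have $\Lambda_{t,\nu}<1/4$. Lemma B.1 therefore gives
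$$\mathbb P^\star(\tau_t\le\phi_t)\le9\,\mathbb E^\star\min\{1,\Sigma\}.$$

A visit to $z$ by a rollout of stage $b$ is itself one query at $z$. Through the count $N(z)$, it causes at most three more queries at $z$ in each stage from $b$ onward. Every query arises in this way. For $b\le\nu$, the visit thus accounts for at most $4(\nu-b+1)$ queries, which is at most $4m_{t,b}/u$ by (3). It follows that
$$\min\{1,\Sigma\}\le\frac4u\sum_{b\le B_j}m_{t,b}\sum_{\text{rollouts of stage }b}\min\Big\{1,\sum_hD_H^2\big(M_t(z_h),M^\star(z_h)\big)\Big\}.$$
Given the first $b-1$ stages, the inner sum has mean $n_be_t(\pi^{(b)})$. Combining with (5),
$$\mathbb P^\star(\tau_t\le\phi_t)\le\frac{144\,\mathcal E_t}{r_ju}.\tag{6}$$

**Step 3: every other episode makes progress.** Fix the transcript. The sequence $\phi_t$ is nondecreasing. Suppose $\tau_t>\phi_t$, and let $a=\lfloor\phi_t\rfloor$. In the minimum defining $\phi_t$, each term with $b\le a+1$ increases by $w_t/u$. Each remaining term is already at least $a+1$. Hence
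$$\phi_{t+1}\ge\min\{\phi_t+w_t/u,\ a+1\}.$$
So the episodes with $\tau_t>\phi_t$ and $\lfloor\phi_t\rfloor=a$ have total weight at most $u+1$.

Let $U=\sum_{t\le T'}w_t\mathbb I[\tau_t\le\phi_t]$. The episodes $t\le T'$ with $\phi_t<B_j$ form an initial segment, whose weight is at most $B_j(u+1)+U$. Within that segment, the episodes with $W_{t-1}\ge B_j(u+1)$ therefore have weight at most $U$. After the segment, $\tau_t<\infty$ implies $\tau_t\le\phi_t$. Altogether,
$$\sum_{t\le T':\ W_{t-1}\ge B_j(u+1)}w_t\,\mathbb I[\tau_t<\infty]\le2U.$$
Take expectations, and apply (4) on the left and (6) on the right. ∎

## 5 Discussion and Conclusion

Offline regression gives $\sqrt T$ regret in CMDPs without i.i.d. contexts and without counterfactual occupancy measures. One fixed rule, applied to the latest fit, handles any adaptive interleaving of $K$ hidden populations. Its regret is optimal among plug-in reductions. Since the analysis uses only (1), it also covers improper estimators and infinite classes whenever such a guarantee is available.

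We leave three questions open. The first is whether a reduction that stores past models can remove the remaining $\sqrt H$ under drift, as it can for i.i.d. contexts. The second is whether the $\sqrt K$ dependence can be obtained without knowing $K$. The third is the extension to rich observations.

## References

- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Block, A., Rakhlin, A., and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.
- Dayan, P. and Hinton, G. E. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
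- Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hallak, A., Di Castro, D., and Mannor, S. (2015). Contextual Markov decision processes. arXiv:1502.02259.
- Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Levy, O., Cassel, A., Cohen, A., and Mansour, Y. (2024). Eluder-based regret for stochastic contextual MDPs. *ICML*.
- Levy, O., Cohen, A., Cassel, A., and Mansour, Y. (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*.
- Levy, O. and Mansour, Y. (2023). Optimism in face of a context: Regret guarantees for stochastic contextual MDP. *AAAI*.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. (2026a). Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706.
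- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. (2026b). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
- Lyons, R., Pemantle, R., and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Qian, J., Hu, H., and Simchi-Levi, D. (2024). Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. *NeurIPS*.
- Qin, H. and Zhang, C. (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
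- Sutton, R. S. (1990). Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. *ICML*.
- Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
- Zhang, Z., Jiang, Y., Zhou, Y., and Ji, X. (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.

## A Proofs

### A.1 Bounding the On-Policy Error

*Proof of Lemma 4.1.* Let $q_t(z)$ be the probability that $\pi\sim\Phi(M_t)$ visits $z$ in $M^\star$. Put $C_t(z)=\sum_{t'<t}w_{t'}q_{t'}(z)$ and $d_t(z)=D_H(M_t(z),M^\star(z))$.

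Replace $M_t$ by $M^\star$ one step at a time. The immediate loss plus the continuation value lies in $[0,3/2]$, and total variation is at most $D_H$. With the AM-GM inequality, this gives
$$\mathbb E_\pi\big[V^\pi_{M^\star}-V^\pi_{M_t}\big]\le\frac32\sum_zq_t(z)d_t(z)\le\sum_zq_t(z)\Big[\frac{x}{1+C_t(z)}+\frac{(1+C_t(z))d_t(z)^2}{x}\Big].$$
Every trajectory has $\sum_hd_t(z_h)^2\le2H$. Hence $\sum_zq_td_t^2\le2H$ and $\sum_zq_tC_td_t^2\le\sum_zC_td_t^2\le2H\mathcal E_t$.

Finally, $a\le2\ln(1+a)$ on $[0,1]$, so $\sum_tw_tq_t(z)/(1+C_t(z))\le2\ln(1+T)$ for each $z$. Multiply the display by $w_t$ and sum. ∎

### A.2 Analysis of the Planner

Fix $M=(\ell,P)$ and drop it from the notation. For $\beta:Z\to[0,1]$, let
$$\mathcal T_\beta v=\beta+(1-\beta)Pv.$$
This is nondecreasing in $v$. If $v\le1$, it is also nondecreasing in $\beta$ and at least $Pv$.

During level $j$, the current *bonus* is $\beta=\lambda_j/(\lambda_j+1+N)$, which can only decrease within the level. Let $\beta_{j,i}$ and $\omega_{j,i}$ be the values after epoch $i$, with $i=0$ for the start of the level. Let $g_j$ be the gaps computed at the end of level $j$, with $g_0=0$. Write $g(\pi)=\mathbb E_\pi\sum_hg(z_h)$. At nonterminal states, $Q_l$, $V_l$ and $\omega$ lie in $(0,1]$.

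**Claim A.1.** For $1\le i\le j$, we have $\mathbb E\,\omega_{j,i}(s_1)\le2^{-i-2}$.

*Proof.* Write $\lambda=\lambda_j$ and $n=n_{j,i}$. In iteration $l$, let $q_l(z)$ be the visit probability of guarded $\pi_l$. Given the past, the number of new visits is $X_l(z)\sim\mathrm{Bin}(n,q_l(z))$. Let $N_l=N_{l-1}+X_l$ be the updated count.

The evaluation samples are independent across layers. Taking expectations over them and unrolling the recursion gives
$$\mathbb E[V_l(s_1)\mid\text{past},N_l]\le\sum_zq_l(z)\frac{\lambda+1}{\lambda+1+N_l(z)}.$$
For $X\sim\mathrm{Bin}(n,q)$, $X'\sim\mathrm{Bin}(n-1,q)$ and $a>0$,
$$\mathbb E\frac{X}{a+X}=nq\,\mathbb E\frac1{a+1+X'}\ge nq\,\mathbb E\frac1{a+1+X}.$$
Apply this with $a=\lambda+N_{l-1}(z)$ to obtain
$$\sum_{l\le B}\mathbb EV_l(s_1)\le\frac{\lambda+1}{n}\sum_z\mathbb E\sum_{l\le B}\frac{X_l(z)}{\lambda+N_l(z)}\le\frac{2\lambda|Z|}{n}\ln\Big(1+\frac{nB}\lambda\Big).$$

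By AM-GM, $\omega_{j,i}(s_1)\le\frac eB\sum_lV_l(s_1)$. Its mean is therefore at most $2e|Z|\ln(1+x)/x$, where $x=nB/\lambda\ge x_0:=2^{i+6}|Z|\iota$. This expression decreases in $x$, and $\ln(1+x_0)\le2\iota$. So the mean is at most $4e\,2^{-i-6}\le2^{-i-2}$. ∎

**Claim A.2.** With probability at least $1-J^2|Z|e^{-\iota}$, for all $j$, all $0\le i\le j$ and all $z=(s,a)$,
$$\mathcal T_{\beta_{j,i}}\omega_{j,i}(z)\le\omega_{j,i}(s)+i\kappa\,g_{j-1}(z).\tag{7}$$
On this event, every guarded policy $\pi$ of epoch $(j,i)$ satisfies
$$g_{j-1}(\pi)\le\omega_{j,i-1}(s_1)/\kappa.\tag{8}$$

*Proof.* Fix an epoch and write $g=g_{j-1}$. Let $\beta_l$ be the bonus after the rollouts of iteration $l$. Fix $z$, and put $\psi(s')=\beta_l(z)+(1-\beta_l(z))V_l(s')\in(0,1]$. With $N=N_l(z)$,
$$\mathcal T_{\beta_l}V_l(z)=P\psi(z),\qquad Q_l(z)=\alpha(z)\frac{1+\sum_{m=1}^N\psi(s'_m)}{1+N}.$$
Condition on everything before these $N$ samples, and let $s'_0$ be one more independent sample. The usual exchangeability argument for the add-one estimator gives
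$$\mathbb E\frac{\alpha(z)\mathcal T_{\beta_l}V_l(z)}{Q_l(z)}\le\mathbb E\frac{(N+1)\psi(s'_0)}{\sum_{m=0}^N\psi(s'_m)}=1.$$
The product of these ratios over $l\le B$ thus has mean at most one. By Markov's inequality and a union bound, with the stated probability it is at most $e^\iota$ for every epoch and every $z$. Assume this event.

The policy update telescopes to $\prod_lV_l(s)=|A|^{-1}\sum_a\prod_lQ_l(s,a)$. Put $\Gamma=(\prod_lV_l)^{1/B}$ and $\beta=\beta_{j,i}\le\beta_l$. For every $z=(s,a)$,
$$\Gamma(s)\ge\Big(\frac{e^{-\iota}}{|A|}\Big)^{1/B}\alpha(z)\Big(\prod_l\mathcal T_\beta V_l(z)\Big)^{1/B}\ge e^{-1/H}\alpha(z)\,\mathcal T_\beta\Gamma(z).$$
The last step uses $\ln|A|\le\iota$ and Hölder's inequality. Hölder applies because $\mathcal T_\beta v(z)$ is the expectation of $v$ extended to one extra point of value 1. Consequently, $\bar\Gamma(s)=e^{(H-h+1)/H}\Gamma(s)$, for $s\in S_h$, satisfies
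$$\bar\Gamma(s)\ge\alpha(z)\,\mathcal T_\beta\bar\Gamma(z).$$

We now prove (7) by induction on $i$. The case $i=0$ is immediate. For $i\ge1$, let $\omega=\omega_{j,i-1}$, so that $\omega_{j,i}=\min\{\omega,\bar\Gamma\}$. Let $X=\mathcal T_\beta\omega_{j,i}(z)$. By monotonicity and the induction hypothesis,
$$X\le\omega(s)+i\kappa g(z).$$
By the definition of $\alpha$, this implies $(1-\alpha(z))X\le i\kappa g(z)$. Also $\alpha(z)X\le\alpha(z)\mathcal T_\beta\bar\Gamma(z)\le\bar\Gamma(s)$. Adding gives $X\le\bar\Gamma(s)+i\kappa g(z)$. The two bounds on $X$ prove (7).

For (8), let $C(s)$ be the expected remaining sum of $g$ from $s$, given no rejection so far. Greedy actions contribute nothing. We show $C\le\omega/\kappa$ by backward induction. By (7) for $i-1$, we have $P\omega(z)\le\omega(s)+(i-1)\kappa g(z)$. Therefore
$$C(s)=\sum_a\pi_l(a\mid s)\alpha(z)\big(g(z)+PC(z)\big)\le\frac1\kappa\sum_a\pi_l(a\mid s)\alpha(z)\big(\omega(s)+i\kappa g(z)\big)=\frac{\omega(s)}\kappa.\qquad∎$$

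For a trajectory and a level $j$, let $\rho_h=\prod_{h'<h}(1-\beta_{j,j}(z_{h'}))$. Define $F_j(\pi)=\mathbb E_\pi\sum_h\rho_h\beta_{j,j}(z_h)$.

**Claim A.3.** With probability at least $1-2J|Z|e^{-\iota}$, for every $j$ and every policy $\pi$,
$$g_j(\pi)\le V^\pi-\underline V_j(s_1)\le g_j(\pi)+4\eta_j+4F_j(\pi).\tag{9}$$

*Proof.* Drop the index $j$ and write $\beta=\beta_{j,j}$. Let $v(z)$ be the variance of $X=y+\underline V(s')$ under $M(z)$. We show by backward induction that, outside an event of probability $2e^{-\iota}$ per pair,
$$0\le\ell(z)+P\underline V(z)-\underline Q(z)\le4\eta v(z)+3\beta(z).\tag{10}$$
If (10) holds on later layers, then $\underline V$ lies there between zero and the optimal value function. In particular, $X\in[0,3/2]$ and $\mathbb EX\le1/2$.

Let $N=N(z)\ge1$, and let $X'$ be an independent copy of $X$. The variable $Y=X-\eta(X-X')^2$ has mean $\mathbb EX-2\eta v$ and range at most 2. Its variance is at most $2v+9\eta^2v\le3v$.

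The statistic $\bar X-2\eta\hat v$ is the average, over all orderings of the $2N$ samples, of a mean of $N$ independent copies of $Y$. By Jensen's inequality, it obeys the same moment generating function bound as that mean (Hoeffding, 1963). Bernstein's inequality gives, with probability at least $1-2e^{-\iota}$,
$$\big|\bar X-2\eta\hat v-(\mathbb EX-2\eta v)\big|\le\sqrt{\frac{6v\iota}N}+\frac{4\iota}{3N}\le2\eta v+\frac\lambda N,$$
where we used $\eta\le1/8$. Hence
$$0\le\mathbb EX-\underline Q(z)\le4\eta v+\min\{1/2,\,2\lambda/N\}.$$
This also holds for $N=0$. Considering $N\ge4\lambda$ and $N<4\lambda$ separately shows that the minimum is at most $3\beta(z)$. This proves (10).

Summing the left inequality of (10) along a trajectory gives the left inequality of (9).

For the right inequality, note that $\underline V(s)-P\underline V(z)\le\ell(z)$ and $\underline V(s)+P\underline V(z)\le1$. Thus
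$$v(z)\le\ell(z)+P\underline V^2(z)-(P\underline V(z))^2\le2\ell(z)+P\underline V^2(z)-\underline V(s)^2.$$
Telescoping gives $\mathbb E_\pi\sum_hv(z_h)\le1$.

Let $\Delta_h\in[0,1/2]$ be the conditional expected loss of $\pi$ from step $h$ onward, minus $\underline V(s_h)$. We have $\rho_h\Delta_{h+1}\le\rho_{h+1}\Delta_{h+1}+\rho_h\beta(z_h)/2$. Together with (10), this gives
$$\mathbb E_\pi[\rho_h\Delta_h]\le\mathbb E_\pi\big[g(z_h)+4\eta v(z_h)+\tfrac72\rho_h\beta(z_h)+\rho_{h+1}\Delta_{h+1}\big].$$
Sum over $h$. ∎

*Proof of Lemma 4.2.* Claims A.2 and A.3 hold together except with probability $3J^2|Z|e^{-\iota}\le\varepsilon/20$. Set $\underline V_0=0$ and $\xi_j=V^\star-\underline V_j(s_1)$. Define
$$\zeta_0=\tfrac12,\qquad\zeta_j=4\eta_j+4\omega_{j,j}(s_1)+\zeta_{j-1}/8.$$
Claim A.1 and induction give $\mathbb E\zeta_j\le3\cdot2^{-j}$.

On the good event, we claim that for all $j\ge0$ and all $\pi$,
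$$\tfrac78\,\mathrm{reg}(\pi)+\xi_j\le g_j(\pi)+\zeta_j.\tag{11}$$
We have $\xi_j\ge0$ by (9). Applying (11) to the greedy policy gives $\xi_j\le\zeta_j$.

For $j=0$, (11) holds because $V^\pi\le1/2$. For $j\ge1$, multiply (7) with $i=j$ by $\rho_h$ and telescope. Since $j\kappa\le1/32$,
$$F_j(\pi)\le\omega_{j,j}(s_1)+\frac{g_{j-1}(\pi)}{32}\le\omega_{j,j}(s_1)+\frac{\mathrm{reg}(\pi)+\zeta_{j-1}}{32}.$$
The second inequality uses the left side of (9) and $\xi_{j-1}\le\zeta_{j-1}$. Substituting into the right side of (9) proves (11).

Part (b) follows, since $\mathbb P(\zeta_j>60\cdot2^{-j})\le1/20$.

For part (a), (8) and (11) show that a guarded policy of epoch $(j,i)$ satisfies, on the good event,
$$\mathrm{reg}(\pi)\le\tfrac87\big(32J\,\omega_{j,i-1}(s_1)+\zeta_{j-1}\big).$$
The right side has mean at most $\frac87(64J+6)2^{-i}\le80J2^{-i}$. The epoch is selected with probability $2^{i-J-2}$, and there are at most $J^2$ epochs. These policies therefore contribute at most $20J^3\varepsilon$. The final greedy policy contributes at most $\frac87\mathbb E\zeta_J\le4\varepsilon$, and the failure event at most $\varepsilon$. ∎

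### A.3 Deriving the Final Regret Bound

*Proof of Theorem 3.1.* We bound the three terms of Section 4.1, and multiply by $4H$ at the end.

**Terms $(i)$ and $(ii)$.** By Lemma 4.1, term $(i)$ contributes at most $2xK|Z|\ln(1+T)+4HTL/x$ for $K$ populations. Optimizing $x$ gives $\widetilde O(\sqrt{KH|Z|TL})$. For smooth contexts, the same holds with $1/\sigma$ in place of $K$. Both are within the claimed bounds. Term $(ii)$ contributes at most $25J^3\varepsilon T$ by Lemma 4.2(a).

**Term $(iii)$.** We use
$$|V^\star_{M_t}-V^\star_{M^\star}|\le60\varepsilon+120\sum_{j=1}^J2^{-j}\,\mathbb I[t\text{ is $j$-bad}].$$

For a population, the weights do not depend on $c$. Episodes with $W_{t-1}<2B_j$ have weight at most $3B_j$. Divide the others into groups with $W_{t-1}\in[2B_ju,4B_ju)$, for $u=1,2,4,\dots$

Apply Lemma 4.3 with $T'$ the last episode of a group, so that $W_{T'}\le5B_ju$. Averaged over $\mu_k$, the $j$-bad weight of the group is at most $2880B_jL/r_j$. There are $O(\log(2T))$ groups. By (2), term $(iii)$ totals
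$$60\varepsilon T+\widetilde O\Big(K\sum_j2^{-j}\frac{B_jL}{r_j}\Big)=\widetilde O\Big(\varepsilon T+\frac{KH|Z|L}\varepsilon\Big).$$

For smooth contexts, apply Lemma 4.3 with $T'=T$. The episodes that it omits have weight at most $B_j(u+2)$. Since $w_t\le1$,
$$\sum_t\mathbb P_{c\sim\mathcal D_t}(t\text{ is $j$-bad at }c)\le\frac{B_j(u+2)}\sigma+\frac{576\,TL}{r_ju}.$$
Optimize $u$, multiply by $120\cdot2^{-j}$ and sum over $j$. Term $(iii)$ totals
$$\widetilde O\Big(\varepsilon T+\frac H\sigma+\sqrt{\frac{H|Z|TL}{\sigma\varepsilon}}\Big).$$
The term $H/\sigma$ is dominated by the last one if $H/\sigma\le T$. Otherwise the theorem is trivial.

**Tuning.** Choose $\varepsilon$ within a factor two of $\sqrt{KH|S||A|L/T}$, or of $(H|S||A|L/(\sigma T))^{1/3}$ in the smooth case. If this number exceeds $1/2$, the bound $\mathcal R_T\le HT$ suffices. Lemma 2.2 gives (1). Azuma's inequality gives $\mathcal R_T\le\overline{\mathcal R}_T+H\sqrt{2T\ln(4/\delta)}$ with probability at least $1-\delta/4$. ∎

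### A.4 Deriving the Lower Bound

We prove Theorem 3.3. The construction hides a rewarding path in a random forest, so that the end of its known part looks like a typical leaf. It uses the spine decomposition of branching processes (Lyons et al., 1995).

**The MDPs.** Let $G=2\lfloor H/16\rfloor$, and let $R$ be the largest power of two with $5HR\le|S|$. The assumptions give $H\ge16$, $H\le R\le2^{H/4}$ and $RG=\Theta(|S|)$.

There are three absorbing tracks: *good*, *safe* and *bad*. In each of the last $\lceil H/2\rceil$ steps, their losses are $0$, $1/2$ and $1$ respectively. All other losses are zero. From $s_1$, the learner enters either the safe track or a binary tree that lets it select one of $R$ roots.

The roots start a forest with generations $0,\dots,G-1$, and each generation has $4R$ states available. A node is either a leaf or has two special actions, its *doors*, which lead to its two children. All other actions, and all actions at unused states, lead to the bad track. Every trajectory enters a track before the losses begin. The construction uses at most $5HR$ states.

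**The contexts.** In a *random forest*, each node before the last generation is independently a leaf with probability $1/2$. Otherwise it has a uniformly random pair of doors. Nodes of the last generation are leaves.

A *spine instance of depth $d^\circ$* is defined as follows. Start a path $v_0,\dots,v_{d^\circ}$ at a uniformly random root. Each $v_d$ has a uniformly random pair of doors. For $d<d^\circ$, a uniformly chosen door leads to $v_{d+1}$. The other door, and every other root, starts an independent random tree as above. Both doors of $v_{d^\circ}$ lead to the good track. The *cut at $d$* is the forest obtained by making $v_d$ a leaf.

In both distributions, condition on every generation having at most $4R$ nodes. Then assign non-root nodes to states by uniformly random injections. Let $\mu_0$ be the resulting law of the random forest. Each further population will be a separate copy of a spine distribution.

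In a spine instance, the conditioning event has probability at least $1/2$. Indeed, one plus the number of non-spine nodes in a generation is a submartingale with mean at most $R+G\le2R$, so Doob's inequality applies.

For every forest $\mathsf F$ and every leaf $v$ in generation $d\le d^\circ$,
$$\mathbb P(\text{cut at }d=\mathsf F,\ v_d=v)\le\frac4R\,\mu_0(\mathsf F).\tag{12}$$
To see this, compare the two probabilities before conditioning. The root contributes a factor $1/R$. At each ancestor of $v$, the probability $1/2$ of choosing the spine door replaces the probability $1/2$ of not being a leaf. At $v$, we omit the probability of being a leaf, which is at least $1/2$. Conditioning costs one more factor of two.

**Exploration rates.** The oracle always reports the truth on contexts of $\mu_0$. Given the history, let $x_{t,d}$ be the probability that the learner, on a context from $\mu_0$, reaches a leaf of generation $d$. Let $x_t=\sum_dx_{t,d}\le1$. Its regret on $\mu_0$ is at least $Hx_t/4$.

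Now take a spine context on which every model that the learner can consult shows the cut at $d$. The learner acts as it would on that forest under $\mu_0$. By (12), it reaches $v_d$ with probability at most $4x_{t,d}/R$. From there, the door actions are uniform and independent of all it has seen. So for $d\le d'\le d^\circ$,
$$\mathbb P(\text{it takes a door of }v_{d'})\le\frac{8}{R|A|}\,2^{-(d'-d)}x_{t,d}.\tag{13}$$
This is at most $1/2$, so the expected regret on such a context is at least $H/8$. A trajectory meets no error of the cut at $d'$ unless it takes a door of $v_{d'}$. Hence (13) also bounds the expected error $e$ of that cut.

**The adversary and the oracle.** Fix $\gamma,\rho\in(0,1]$ and an integer $K'\ge1$. Set
$$Y=\frac{R|A|GL}{64}\ge1,\qquad n=\Big\lfloor\frac Y{\rho\gamma}\Big\rfloor,$$
and let $m=G/2$ for plug-in reductions and $m=1$ otherwise. Assume that
$$K'mY/(\rho\gamma)\le T/2.\tag{14}$$

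Call episode $t$ *cheap* if $x_t\le\gamma$. Group the cheap episodes into consecutive blocks of $n$. Give $m$ consecutive blocks to each population $k=1,\dots,K'$. In an *active* block of population $k$, the adversary plays $(1-\rho)\mu_0+\rho\mu_k$. In every other episode it plays $\mu_0$. After the last block of a population, the oracle reports the truth on it. So only the current population contributes to (1).

*General black-box reductions.* Every block is active. In $\mu_k$, the depth $d^\circ$ is uniform on $\{0,\dots,G-1\}$. From the first episode until the end of block $k$, the oracle shows the cut at $d^\circ$. By (13), the sum in (1) is at most $8\rho n\gamma/(R|A|G)\le L$.

*Plug-in reductions.* Here the numbers $x_{t,d}$ are deterministic. If fewer than $T/2$ episodes are cheap, the adversary plays $\mu_0$ throughout. Otherwise take $d^\circ=G-1$.

For each population, choose an offset $d_0\in\{0,\dots,m-1\}$. From the start of its block $a\in\{0,\dots,m-1\}$, the oracle shows the cut at $d_0+a$. The *load* of that block is $\sum_{t\in\text{block}}x_{t,d_0+a}$.

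By averaging, some offset makes the total load of the $m$ blocks at most $n\gamma$. Then at least half of the blocks have load at most $4n\gamma/G$, and we declare these active. Summing the geometric series in (13), the sum in (1) is at most
$$\rho\cdot\frac{8}{R|A|}\cdot2\cdot\frac{4n\gamma}G\le L.$$

**The regret.** If fewer than $T/2$ episodes are cheap, then $\overline{\mathcal R}_T\ge H\gamma T/8$. Otherwise all blocks are completed, by (14), and $\overline{\mathcal R}_T\ge H\rho K'mn/16$. In either case,
$$\overline{\mathcal R}_T\ge\frac H{32}\min\Big\{\gamma T,\ \frac{K'mY}\gamma\Big\},\qquad\text{where }mY=\Theta(\chi|S||A|L).$$

For $K$ populations, take $K'=K-1$, $\rho=1$ and $\gamma=\sqrt{K'mY/T}$. The assumption on $T$ gives $\gamma\le1/2$, which is (14). Both terms of the minimum equal $\sqrt{K'mYT}$.

For smooth contexts, take $\rho=\gamma=(mY/(\sigma T))^{1/3}\le1$ and $K'=\lfloor1/(2\sigma\rho)\rfloor\ge1$. Then (14) holds, and the minimum is at least $\gamma T/4$. Every $\mathcal D_t$ is dominated by $\mu_0+\rho\sum_{k=1}^{K'}\mu_k$, whose mass is $1+\rho K'\le1/\sigma$. So the contexts are $\sigma$-smooth. ∎

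## B Auxiliary Lemmas

### B.1 A Stopped Likelihood Ratio Bound

The next lemma is a variant of the subadditivity of squared Hellinger distance (Foster et al., 2021; 2024).

**Lemma B.1.** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence of discrete draws. Let $d_n$ be the squared Hellinger distance between their conditional laws for draw $n$. Let $\Lambda_n$ be the likelihood ratio $\mathbb Q/\mathbb P$ of the first $n$ draws. For every stopping time $\nu$,
$$\mathbb P(\Lambda_\nu<1/4)\le9a,\qquad\text{where }a=\mathbb E_{\mathbb P}\min\Big\{1,\sum_{n\le\nu}d_n\Big\}.$$

*Proof.* Let $Y_n=\sqrt{\Lambda_n}$. Under $\mathbb P$, we have $\mathbb E[Y_n\mid\text{past}]=Y_{n-1}(1-d_n/2)$.

Let $\nu'$ be the first $n\ge0$ such that $n=\nu$, or $Y_n>2$, or $d_1+\dots+d_{n+1}>1$. It is a stopping time, since $d_{n+1}$ is determined by the first $n$ draws. Using $\mathbb E\Lambda_{\nu'}\le1$,
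$$\mathbb E(1-Y_{\nu'})^2\le2(1-\mathbb EY_{\nu'})=\mathbb E\sum_{n\le\nu'}Y_{n-1}d_n\le2a.$$
If $Y_\nu<1/2$, then either $\sum_{n\le\nu}d_n>1$ or $(1-Y_{\nu'})^2\ge1/4$. These events have probability at most $a$ and $8a$ respectively. ∎

### B.2 The Oracle Guarantee

*Proof of Lemma 2.2.* Let $\delta'=\delta/4$. We use Ville's inequality three times: a nonnegative supermartingale started at 1 ever exceeds $x$ with probability at most $1/x$.

**Losses.** For $f\in\mathcal F$, let $\Delta=f-f^\star$ at an observed step, and let $\xi$ be the loss noise at that step. By Hoeffding's lemma, $\exp\sum(2\Delta\xi-\Delta^2/2)$ is a supermartingale. A least squares fit satisfies $\sum\Delta^2\le2\sum\Delta\xi$. So with probability at least $1-\delta'$, every $\hat f^t$ has $\sum\Delta^2\le2\ln(|\mathcal F|/\delta')$ on its training data.

**Dynamics.** For $P\in\mathcal P$, the product over observed transitions of $\sqrt{P/P^\star}\exp(D_H^2(P,P^\star)/2)$ is a supermartingale. A maximum likelihood fit has $\prod P/P^\star\ge1$. So with probability at least $1-\delta'$, every $\hat P^t$ has $\sum D_H^2\le2\ln(|\mathcal P|/\delta')$ on its training data.

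**From realized to expected error.** The rescaled losses lie in $[1/(4H),1/2]$, so
$$D_H^2\big(\mathrm{Ber}(\ell),\mathrm{Ber}(\ell^\star)\big)\le(H+\tfrac12)(\ell-\ell^\star)^2\le(f-f^\star)^2.$$
By subadditivity over products, $D_H^2(M(z),M^\star(z))\le(f-f^\star)^2+D_H^2(P,P^\star)$.

For a fixed pair $(f,P)$, let $Y_t\in[0,1]$ be its truncated error on the trajectory of episode $t$. Let $\mathbb E_t$ denote expectation given the history before that episode. Since $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$, the process $\exp\sum(\mathbb E_tY_t/2-Y_t)$ is a supermartingale. With probability at least $1-\delta'$, for all pairs and all $t$,
$$\sum_{t'<t}\mathbb E_{t'}Y_{t'}\le2\sum_{t'<t}Y_{t'}+2\ln(|\mathcal F||\mathcal P|/\delta').$$
Apply this to $(\hat f^t,\hat P^t)$ and use the two bounds above. The left side is the sum in (1), and the right side is at most $10\ln(|\mathcal F||\mathcal P|/\delta')$. ∎
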